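# Automatic Complete Positivity of $k$-local Generators up to the Quantum Hamming Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete positivity and the diamond norm are both defined through an ancilla that the dynamics does not touch. We show that local generators on many qubits need no such ancilla. Let $D_{n,k}$ be the number of $n$-qubit Pauli strings of weight at most $k$. For every $\varepsilon>0$ and large $n$, each positive trace-preserving semigroup with a $k$-local generator is completely positive if $D_{n,k}\le(1-\varepsilon)2^{n+1}$. The implication fails whenever $D_{n,k}\ge2^{n+1}$. This determines the critical locality to within one and places it asymptotically at the hashing bound, $k\approx0.1893\,n$. We obtain the corresponding threshold for $m$-positivity. The proof confines the Gram spectrum of the low-weight Pauli translates of one Gaussian vector to the Marchenko–Pastur interval, with no logarithmic loss. We also show that ancilla-free inputs attain the diamond distance between $k$-local Lindbladians up to a factor $1-\mathcal O(k^3\log n/n)$. For fixed $k\ge2$, this rate is optimal up to the logarithm.

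## 1 Introduction

A master equation must map states to states. The Gorini–Kossakowski–Sudarshan–Lindblad (GKSL) form [2] follows from the stronger demand that this remain true when the system is entangled with an inert ancilla. Already for one qubit, the stronger demand excludes some positive semigroups, and its physical justification is still debated [4].

The distinction reappears in many-body learning. Recent protocols reconstruct a $k$-local generator from experiments without ancillas [1, 5, 6]. Möbus, Bergamaschi, Stilck França and Rouzé [1] then project the estimate onto completely positive generators and bound its error in diamond norm. Both the constraint and the error measure refer to a reference system that is absent from the experiment. We therefore ask:

> *For a $k$-local generator on $n$ qubits, does an ancilla reveal anything that the $n$ qubits cannot reveal on their own?*

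For fixed $k$ and large $n$, the answer is essentially no. For complete positivity, it remains no until $k$ reaches a constant fraction of $n$, and we locate the transition.

### 1.1 Main result

A *generator* is a Hermiticity-preserving, trace-annihilating linear map on $\mathbb M_{2^n}$. It has a unique expansion over nonidentity Pauli strings,
$$
\mathcal L=-i[H,\bullet]+\sum_{P,Q\ne I}G_{P,Q}\Big(P\bullet Q-\tfrac12\{QP,\bullet\}\Big),
$$
with $H$ traceless and $H,G$ Hermitian. It is *$k$-local* if $H$ contains only strings of weight at most $k$ and $G_{P,Q}=0$ whenever $|\operatorname{supp}P\cup\operatorname{supp}Q|>k$. We assume no geometry, sparsity or bound on the interaction strength.

We call $\mathcal L$ *$m$-positive* if $e^{t\mathcal L}\otimes\mathrm{id}_m$ is positive for all $t\ge0$. It is *positive* if this holds for $m=1$, and *completely positive* if it holds for every $m$. Put
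$$
D_{n,k}:=\sum_{j\le k}\binom nj3^j .
$$

**Theorem 1 (Threshold for automatic complete positivity).**

*(a) For every $\varepsilon>0$ there is $n_0$ such that the following holds. If $n\ge n_0$, $1\le m\le2^{n/2}$ and*
$$
D_{n,k}\le(1-\varepsilon)\,m\,2^{n+1},
$$
*then every $m$-positive $k$-local generator is completely positive.*

*(b) If $1\le k\le n$, $1\le m\le2^n$ and $D_{n,k}>m(2^{n+1}-m)$, then some $k$-local generator is $m$-positive but not completely positive.*

Let $k_*(n)$ be the largest $k$ for which positivity implies complete positivity, and let $k_0(n)$ be the largest $k$ with $D_{n,k}<2^{n+1}$. Since $D_{n,k-1}\le D_{n,k}/3$ for $k\le n/2$, Theorem 1 gives, for large $n$,
$$
k_*(n)\in\{k_0(n)-1,\;k_0(n)\},\qquad k_*(n)/n\to\kappa\approx0.1893 .
$$
Here $\kappa$ solves $\mathsf h(\kappa)=1$, where $\mathsf h(x):=-x\log_2(x/3)-(1-x)\log_2(1-x)$. This is the zero-rate point of the quantum Hamming and hashing bounds.

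Our second result concerns distances. A superoperator $\mathcal K=\sum\chi_{P,Q}\,P\bullet Q$ is $k$-local if $\chi_{P,Q}=0$ whenever $|\operatorname{supp}P\cup\operatorname{supp}Q|>k$. Differences of $k$-local generators have this form. Write $\|\mathcal K\|_{\rm st}:=\max_\rho\|\mathcal K(\rho)\|_1$, with the maximum over $n$-qubit states.

**Theorem 2 (Diamond norm without ancillas).** *Every Hermiticity-preserving $k$-local superoperator satisfies*
$$
\|\mathcal K\|_{\rm st}\ge\Big(1-\frac{12k^2\lceil k\log_2(3n+1)\rceil}{n}\Big)\|\mathcal K\|_\diamond .
$$
*For every $n\ge2$, some nonzero difference of two $2$-local Lindbladians satisfies $\|\mathcal K\|_{\rm st}\le(1-\frac1{64n})\|\mathcal K\|_\diamond$.*

### 1.2 Technical overview

**From positivity to a rank condition.** An ancilla of dimension $m$ tests $G$ on the low-weight Pauli coefficients of traceless matrices of rank at most $m$. Complete positivity is automatic if these coefficient vectors are dense. A dimension count rules out density above the threshold. Below it, density follows once a certain Gram matrix is nonsingular.

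**The Gram spectrum.** We evaluate this matrix at a Gaussian vector. It has about as many rows as there are independent random variables, so its entries are strongly dependent. We expand Chebyshev polynomials of the matrix over permutations and assign each permutation a *defect*. A permutation of large defect has small weight, because the Hamming ball has small additive energy. A permutation of small defect consists of few runs of slope $\pm1$, so there are few of them.

**An ancilla inside the system.** For Theorem 2 we encode the ancilla into $\mathcal O(k\log n)$ system qubits with an error-correcting code. The remaining qubits then see exactly the reduced map used in [1]. The Markov brothers' inequality shows that giving up a suitable set of qubits costs little norm.

### 1.3 Comparison with related work

**Positivity versus complete positivity.** Benatti, Floreanini and Romano [7] proved that positivity of $e^{t\mathcal L}\otimes e^{t\mathcal L}$ forces complete positivity, and [8] extends this to divisibility. These results use two identical, noninteracting copies. For two different single-qubit generators the implication fails [9], although $D_{2,1}=7<2^3$. Thus the dimension count alone does not decide the question. The two notions also coincide for certain dephasing and Gaussian models [10, 11].

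For linear maps, ter Horst and Naudé [12] derive complete positivity from surjectivity of a bilinear map. Proposition 4 is a generator version of that idea. Timoney [13] showed that $\lfloor\sqrt D\rfloor$-positivity suffices for maps of Choi rank $D$. In the range of Theorem 1, locality lowers the required ancilla dimension to $\lceil(1+o(1))D_{n,k}/2^{n+1}\rceil$.

**Random codes.** Ma, Tan and Wright [14, Thm. 1.11] show that $D$ Pauli translates of a Haar-random state are approximately orthonormal when $D\ll2^n/n^3$. They ask whether the logarithmic loss is necessary. Combined with Proposition 4, their theorem gives the constant $\kappa$, but leaves a factor $n^3$ in $D_{n,k}$. Theorem 6 removes the loss for sets of small additive energy and gives the sharp constant. Sommers et al. [15] predict Marchenko–Pastur statistics for random codes and support this numerically. Our use of Chebyshev polynomials follows the method of [16] for matrices with independent entries.

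**Ancillas in channel discrimination.** An ancilla of twice the Choi rank suffices for optimal discrimination [17], while one as large as the input can be necessary [18]. Theorem 2 removes the ancilla at vanishing relative cost. Error-correcting codes were used to read out process matrices in [19].

**Organization.** Section 2 reduces complete positivity to a rank condition, and Section 3 proves the spectral estimate. Sections 4 and 5 prove the two parts of Theorem 1. Section 6 proves Theorem 2. Section 7 treats time-dependent generators.

## 2 Framework

Let $N=2^n$ and $\operatorname{tr}=\operatorname{Tr}/N$. Write $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$, and let $\mathcal P_{n,\le k}$ be the set of strings of weight at most $k$. Multiplication modulo phases identifies $\mathcal P_n$ with $\mathbb F_2^{2n}$, whose addition we denote by $\oplus$. Then $PQ=(-1)^{\omega(P,Q)}QP$ for a nondegenerate bilinear form $\omega$.

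We use two classical criteria. A generator is completely positive if and only if $G\succeq0$ [2]. A generator on any matrix algebra is positive if and only if
$$
\langle\phi|\mathcal L(|\psi\rangle\langle\psi|)|\phi\rangle\ge0\quad\text{whenever }\langle\phi|\psi\rangle=0 \tag{1}
$$
[3]. Define the cone of test vectors
$$
\mathcal V_m:=\big\{(\operatorname{Tr}PT)_{P\in\mathcal P_{n,\le k}\setminus\{I\}}:\ T\in\mathbb M_N,\ \operatorname{rank}T\le m,\ \operatorname{Tr}T=0\big\}.
$$

**Lemma 3 (Test vectors).** *A $k$-local generator is $m$-positive if and only if $v^\dagger Gv\ge0$ for all $v\in\mathcal V_m$.*

*Proof.* Apply (1) to $\mathcal L\otimes\mathrm{id}_m$. By orthogonality, the commutator and anticommutator contribute nothing. What remains is $v^\dagger Gv$ with $v_P=\langle\psi|P\otimes I|\phi\rangle=\operatorname{Tr}PT$, where $T$ is the partial trace of $|\phi\rangle\langle\psi|$ over the ancilla. These partial traces are exactly the traceless matrices of rank at most $m$. ∎

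**Proposition 4 (Rank condition).** *Let $A,B\in\mathbb C^{N\times m}$ satisfy $\operatorname{Tr}(B^{\mathsf T}A)=0$. Suppose that $K\mapsto(KA,K^{\mathsf T}B)$ is injective on $\operatorname{span}\mathcal P_{n,\le k}$. Then every $m$-positive $k$-local generator is completely positive.*

*Proof.* Consider the polynomial map $\Theta(A,B)=(\operatorname{Tr}B^{\mathsf T}PA)_{P\in\mathcal P_{n,\le k}}$. A linear functional $(c_P)$ annihilates the range of its differential exactly when $K=\sum c_PP$ satisfies $KA=0$ and $K^{\mathsf T}B=0$. The differential is therefore surjective at the given point, and the image of $\Theta$ contains a neighbourhood of $\Theta(A,B)$.

The $I$-coordinate of $\Theta(A,B)$ is zero, so $\mathcal V_m$ has nonempty interior. By Chevalley's theorem $\mathcal V_m$ is constructible. It therefore contains a nonempty Zariski-open set and is dense. Lemma 3 gives $G\succeq0$. ∎

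We also need the quantum Gilbert–Varshamov bound [20] in the following form.

**Lemma 5 (Nondegenerate codes).** *If $D_{n,2k}\le2^{n-q}$, there is an isometry $W$ from $q$ to $n$ qubits with $W^\dagger PQW=\delta_{P,Q}I$ for all $P,Q\in\mathcal P_{n,\le k}$.*

*Proof.* Choose a uniformly random stabilizer group with $n-q$ independent generators. A given nonidentity string commutes with it with probability $(2^{n+q}-1)/(4^n-1)\le2^{q-n}$. By a union bound, some such group commutes with no nonidentity string of weight at most $2k$. Let $W$ encode into its code space. ∎

Taking $q=0$, $A=W$ and $B=0$ shows that positivity implies complete positivity whenever $D_{n,2k}\le2^n$. This elementary argument applies at every $n$, but it reaches only half the critical locality.

## 3 The spectrum of Pauli Gram matrices

The *additive energy* $\mathcal E(S)$ of a subset $S$ of an $\mathbb F_2$-vector space is the number of quadruples in $S^4$ with sum zero.

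**Theorem 6 (Spectral edges).** *Fix $a,\delta\in(0,1]$ and let $n\ge n_0(a,\delta)$. Let $S\subseteq\mathcal P_n$ have $D$ elements and satisfy $\mathcal E(S)\le2^{-an}D^3$. For $P\in S$ let $\widetilde P=\operatorname{diag}(\pm P,\dots,\pm P)$ have $\ell$ blocks, with arbitrary signs that may depend on $P$. Put $M=\ell N$ and suppose that $y:=D/M\in[\delta,1]$.*

*Let $g\in\mathbb C^M$ have independent complex Gaussian entries of variance $1/M$. With probability at least $1-2^{-n}$, the Gram matrix $\Gamma$ of the vectors $(\widetilde Pg)_{P\in S}$ satisfies*
$$
\operatorname{spec}\Gamma\subseteq\big[(1-\sqrt y)^2-\delta,\ (1+\sqrt y)^2+\delta\big].
$$

### 3.1 Expansion over reduced permutations

Let $X$ have columns $\widetilde Pg$. Then $\Gamma=X^\dagger X$, $\mathbb EX^\dagger X=I$ and $\mathbb EXX^\dagger=yI$. Wick's formula gives
$$
\mathbb E\operatorname{Tr}\Gamma^p=\sum_{\pi}w(\pi),\qquad
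w(\pi)=M^{-p}\sum_{P\in S^p}\ \prod_{\text{cycles }(i,\pi i,\dots)}\operatorname{Tr}\big(\widetilde P_i\widetilde P_{i+1}\widetilde P_{\pi i}\widetilde P_{\pi i+1}\cdots\big).
$$
Here $\pi$ ranges over permutations of $\{1,\dots,p\}$, and indices are taken modulo $p$. The permutation contracts the $i$-th factor $X$ with the $\pi(i)$-th factor $X^\dagger$.

Call $\pi$ *reduced* if it contracts no two neighbouring factors of $X^\dagger X\cdots X^\dagger X$. Equivalently, $\pi(i)\ne i$ for all $i$, and $\pi(i)\ne i+1$ for $i<p$. Contracting two neighbours replaces them by the scalar $1$ or $y$. Inclusion–exclusion over such contractions gives
$$
\sum_{\pi\text{ reduced}}w(\pi)=\mathbb E\operatorname{Tr}F_p(\Gamma), \tag{2}
$$
where $F_p(z^2)$ is the matching polynomial of a path on $2p$ vertices with edge weights $1,y,1,\dots,1$. Thus
$$
F_0=1,\qquad F_1=x-1,\qquad F_{p+1}=(x-1-y)F_p-yF_{p-1}. \tag{3}
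$$

Associate a multigraph $\mathsf G_\pi$ with $\pi$. Its vertices are the $c$ cycles of $\pi$, and edge $i$ joins the vertices containing $i-1$ and $i$. The edges $1,\dots,p$ form a closed walk, which we call the *tour*. In particular, $\mathsf G_\pi$ is connected and has cycle rank $\beta=p-c+1$.

The vertex $v=(i,\pi i,\dots)$ carries the cyclic *word*
$$
(i,\,i+1)(\pi i,\,\pi i+1)\cdots .
$$
Its letters are the incident edges, grouped into *pairs*. Let $W_v(P)$ be the corresponding product of Pauli strings, and set
$$
Z(\pi):=\sup_{|f_1|,\dots,|f_p|\le1}\Big|\sum_{P\in S^p}\prod_ef_e(P_e)\prod_v\operatorname{tr}W_v(P)\Big| .
$$
Expand each trace in $w(\pi)$ over its $\ell$ blocks and absorb the signs into the functions $f_e$. This gives $|w(\pi)|\le M^{c-p}Z(\pi)$. A reduced permutation has $c\le p/2$, so
$$
|w(\pi)|\le D\,y^{p/2}\,D^{-\beta}Z(\pi). \tag{4}
$$

### 3.2 The defect of a permutation

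A *bond* is a minimal nonempty edge cut. We perform three steps, fixing all choices once for each $\pi$.

1. While the graph has a bond of size $3$, $4$ or $5$, delete it. Let $b$ be the number of deleted bonds and $\Delta$ the set of deleted edges.

2. In $\mathsf G_\pi-\Delta$, call two vertices equivalent if they cannot be separated by deleting at most two edges. Let $u$ be the number of vertices minus the number of classes. Merge each class into one vertex by concatenating its words. This multiplies $\pi$ by $u$ transpositions and produces a permutation $\sigma$.

3. Put $\mathsf C=\mathsf G_\sigma-\Delta$. Each cycle of $\mathsf C$ contributes two letters to each vertex on it. Two cycles are *interlaced* if their letters alternate at a common vertex. Let $\Lambda$ be the interlacement matrix over $\mathbb F_2$. Let $r$ be the largest size of a nonsingular submatrix $\Lambda_{\mathcal I,\mathcal J}$ with $\mathcal I\cap\mathcal J=\emptyset$.

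The *defect* of $\pi$ is $s(\pi):=b+u+r$.

In step 3, cycles include loops and pairs of parallel edges, which we call *bigons*. Distinct classes are separated by a cut of size at most two, and such a cut splits no class. Hence no two vertices of $\mathsf C$ are joined by three edge-disjoint paths. It follows that $\mathsf C$ is a *cactus forest*: distinct cycles share no edge and at most one vertex.

### 3.3 Permutations of large defect have small weight

**Lemma 7 (Weight bound).** *Under the hypotheses of Theorem 6, $Z(\pi)\le D^\beta\,2^{-a^2n\,s(\pi)/50}$.*

*Proof.* Put $\eta=(\mathcal E(S)/D^3)^{1/2}\le2^{-an/2}$. We prove two bounds:
$$
Z(\pi)\le D^\beta\eta^{\,b+u},\qquad Z(\pi)\le D^{\beta+b+u}(\eta N/D)^{r/2}. \tag{5}
$$

**Counting the nonzero terms.** The product of traces vanishes unless the labels $P_e$ sum to zero at every vertex, in which case it has modulus one. For a graph $\mathsf H$, let $\mathcal N(\mathsf H)$ be the largest number of edge labellings from $S$ with prescribed sums at all vertices. Then $Z(\pi)\le\mathcal N(\mathsf G_\pi)$.

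For subsets $S_1,S_2,S_3$ of an $\mathbb F_2$-vector space, two applications of Cauchy–Schwarz give
$$
\#\{(x_1,x_2,x_3)\in S_1\times S_2\times S_3:\ x_1\oplus x_2\oplus x_3=z\}\le|S_3|^{1/2}\big(\mathcal E(S_1)\mathcal E(S_2)\big)^{1/4}. \tag{6}
$$
The vertex sums determine the sum of the labels on any bond. By (6), a bond of size $j\ge3$ has at most $\eta D^{j-1}$ admissible labellings. Deleting it lowers the cycle rank by $j-1$. It therefore remains to show that $\mathcal N(\mathsf H)\le D^{\beta(\mathsf H)}\eta^u$ for $\mathsf H=\mathsf G_\pi-\Delta$.

If $\mathsf H$ has a bond of size one or two, contract one of its edges. This preserves the cycle rank and creates no new bond. It does not decrease $\mathcal N$, because the label of the contracted edge is determined by the others. It does not decrease $u$, because two distinct classes merge. We may thus assume that each component is a single vertex or is $6$-edge-connected.

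By the Nash-Williams–Tutte theorem [21], a $6$-edge-connected multigraph has three edge-disjoint spanning trees. Consider a component with $q+1$ vertices and $e$ edges, and fix the labels outside three such trees. On each tree, the map from labels to vertex sums is linear and injective. It sends $S^q$ to a set of size $D^q$ and energy $\mathcal E(S)^q$. By (6), the component has at most
$$
D^{e-3q}(\eta D^2)^q=D^{e-q}\eta^q
$$
admissible labellings. Multiplying over components proves the first bound in (5).

**Cancellation from interlaced cycles.** For a uniformly random Pauli string $R$,
$$
\operatorname{tr}(A)\operatorname{tr}(B)=\mathbb E_R\operatorname{tr}(ARBR).
$$
If $B$ is a word, conjugation by $R$ multiplies each letter by a sign, which can be absorbed into the $f_e$. Hence $Z(\pi)\le Z(\sigma)$.

In the sum defining $Z(\sigma)$, fix the labels on $\Delta$. Suppose the vertex equations have a solution. Since $\mathsf C$ is a cactus forest, the labels on bridges are then determined. The labels on each cycle $\alpha$ have the form $P_e=x_\alpha\oplus R_e$, with one free variable $x_\alpha$. We may take $R_e=I$ on one edge of each cycle, so that $x_\alpha\in S$.

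Move the constant strings to the front of each word. This produces phases that each depend on at most one variable. Every remaining variable in a word occurs twice, and cancelling the occurrences produces a commutation sign for each interlaced pair. Up to a constant of modulus at most one, the sum becomes
$$
\sum_x\prod_\alpha f_\alpha(x_\alpha)\prod_{\alpha<\alpha'}(-1)^{\Lambda_{\alpha,\alpha'}\,\omega(x_\alpha,x_{\alpha'})},\qquad|f_\alpha|\le\mathbf 1_S .
$$

Fix the variables outside $\mathcal I\cup\mathcal J$. What remains has the form $\sum_{x'\in S^r}f'(x')\widehat f(\Lambda_{\mathcal I,\mathcal J}x')$, where $|f|,|f'|\le\mathbf 1_{S^r}$ and
$$
\widehat f(\xi)=\sum_xf(x)(-1)^{\sum_j\omega(x_j,\xi_j)}.
$$
Orthogonality of characters gives $\sum_\xi|\widehat f(\xi)|^4\le(N^2\mathcal E(S))^r$. Since $\Lambda_{\mathcal I,\mathcal J}$ is invertible, Hölder's inequality bounds the remaining sum by
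$$
D^{3r/4}\big(N^2\mathcal E(S)\big)^{r/4}=D^{2r}(\eta N/D)^{r/2}.
$$
The cactus has $\beta-|\Delta|+b+u$ cycles. Summing over all the variables that we fixed proves the second bound in (5).

**Combining the bounds.** We have $D\le4^n$ and $N/D\le1/\delta$. For large $n$, (5) gives
$$
D^{-\beta}Z(\pi)\le\min\big\{2^{-an(b+u)/2},\ 2^{2n(b+u)-anr/5}\big\}.
$$
The geometric mean with weights $1-a/10$ and $a/10$ is at most $2^{-an(b+u)/4-a^2nr/50}$, which proves the lemma. ∎

### 3.4 Few permutations have small defect

**Lemma 8 (Counting bound).** *For $s\ge1$, at most $(2p)^{\mathcal O(s^3)}$ reduced permutations of $\{1,\dots,p\}$ have defect at most $s$. The implied constant is absolute.*

*Proof.* Assume $p\ge3$. We show that
$$
\sigma(i)-\sigma(i-1)=\pm1\pmod p\quad\text{for all but }\mathcal O(s^3)\text{ indices }i. \tag{7}
$$
This suffices. By injectivity, the sign is constant between consecutive exceptional indices. So $\sigma$ is determined by the position, initial value and sign of each of $\mathcal O(s^3)$ runs. Then $\pi$ is determined by at most $s$ transpositions.

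We work in $\mathsf G_\sigma$ and use three facts.

- Every word has at least four letters, since $\sigma$ has no fixed point.
- A *repeat*, meaning two equal consecutive letters, occurs only where $\sigma(i)=i+1$. There are at most $2u+1$ repeats.
- Each edge occurs once as the first letter of a pair and once as the second. So the two occurrences of a loop are separated, on either side, by an even number of letters.

**Step 1: most vertices lie on chains of bigons.** Mark every vertex that meets $\Delta$, contains a repeat, or carries two interlaced loops. At most $r$ vertices are of the last kind, since one interlaced pair from each gives an identity submatrix of $\Lambda$. Thus $\mathcal O(s)$ vertices are marked.

Let $d(v)$ be the number of non-loop edges of $\mathsf C$ at $v$. We claim that $d(v)\ge4$ if $v$ is unmarked. This is clear if $v$ has no loop. Otherwise its loops do not cross, so its word has two disjoint innermost arcs, each enclosed by a loop and containing no loop letter. Each arc contains a positive even number of letters, which proves the claim.

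Counting vertices and edges in the cactus forest, with loops removed, gives
$$
\sum_v\big(d(v)-4\big)+2\,\#\{\text{bridges}\}+2\sum_{\text{non-loop cycles }\alpha}(|\alpha|-2)=-4\,\#\{\text{components}\}\le0 .
$$
Only marked vertices contribute negatively to the left side, each by at most $4$. So the positive contributions total $\mathcal O(s)$.

Now also mark every vertex that has $d(v)>4$, meets a bridge, or lies on a cycle of length at least three. There are still $\mathcal O(s)$ marked vertices, and their values $d(v)$ sum to $\mathcal O(s)$. Every unmarked vertex lies on exactly two bigons. The unmarked vertices therefore form $\mathcal O(s)$ *chains*, that is, paths of bigons ending at marked vertices.

**Step 2: the chains satisfy (7).** The tour passes twice through an unmarked vertex, each time entering and leaving on a non-loop edge. Call the vertex a *turn* if one passage, and hence also the other, enters and leaves on the same bigon. Two turns on one chain would trap the tour between them. So there are $\mathcal O(s)$ turns.

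Suppose an unmarked vertex $v$ has a loop and is not a turn. By Step 1 its word contains $e\,e_1e_2\,e$, with $e$ a loop and $e_1,e_2$ non-loops. The pairs here are either $(e_1,e_2)$, or $(e,e_1)$ and $(e_2,e)$. In both cases $e_1$ and $e_2$ belong to one passage, so they lie on different bigons. Thus $e$ interlaces both bigons at $v$.

Orient each chain, and match this loop at $v$ with the bigon following $v$. The resulting submatrix of $\Lambda$ is triangular with unit diagonal, so there are at most $r$ such vertices. Mark them and all turns. The bounds of Step 1 persist, and every unmarked vertex is now a loopless transposition of $\sigma$.

Suppose $i-1$ and $i$ both lie at unmarked vertices. These vertices are $\{i-1,\sigma(i-1)\}$ and $\{i,\sigma(i)\}$, and edge $i$ joins them. Let $j$ be the other edge of its bigon. Neither vertex is a turn, so $j\ne i\pm1$. Hence $\{j-1,j\}=\{\sigma(i-1),\sigma(i)\}$, and (7) holds at $i$.

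**Step 3: the marked vertices satisfy (7).** Fix a marked vertex. Among its loops choose disjoint sets $\mathcal I,\mathcal J$ of maximal size with $\Lambda_{\mathcal I,\mathcal J}$ nonsingular. Cut the word at an arbitrary point. Remove the letters of $\mathcal I\cup\mathcal J$, the repeats, and all letters that are not loops of $\mathsf C$. This leaves $\mathcal O(s)$ arcs.

The *type* of a remaining loop is the pair of arcs containing its two occurrences. For distinct remaining loops $\alpha,\alpha'$, maximality makes the Schur complement vanish:
$$
\Lambda_{\alpha,\alpha'}=\Lambda_{\alpha,\mathcal J}\,\Lambda_{\mathcal I,\mathcal J}^{-1}\,\Lambda_{\mathcal I,\alpha'} .
$$
So whether two remaining loops interlace depends only on their types.

A loop with both occurrences in one arc has $\Lambda_{\alpha,\mathcal J}=0$, and therefore interlaces no remaining loop. A shortest such loop would be a repeat. Hence every remaining loop joins two different arcs.

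Let $\alpha,\alpha'$ have the same type, and suppose a third loop occurs between them in one arc. It interlaces both or neither, so its other occurrence lies between them in the second arc. It thus has the same type. Consequently each type fills one contiguous segment in each of its two arcs. Its loops either all interlace or all fail to interlace, so the two segments list them in the same or in the opposite order.

There are $\mathcal O(s^2)$ types. For all but $\mathcal O(s^2)$ pairs $(i,i+1)$ of the word, the other occurrences of $i$ and $i+1$ are therefore adjacent. These are the second letter of $(i-1,i)$ and the first letter of $(i+1,i+2)$, so adjacency means $\sigma(i-1)=i+1$. Summing over marked vertices, this identity holds for all but $\mathcal O(s^3)$ indices $i$ at marked vertices. If it holds for both $i$ and $i+1$, then (7) holds at $i$.

Finally, only $\mathcal O(s)$ edges join marked to unmarked vertices. So, with $\mathcal O(s)$ exceptions, the indices $i-1,i,i+1$ lie all at unmarked or all at marked vertices. Steps 2 and 3 now give (7). ∎

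### 3.5 Proof of Theorem 6

Choose $L$ with $(1+\delta/2)^{2L}=32$, and put $p=\lceil Ln\rceil$. For $1\le q\le2p$, split the reduced permutations of $\{1,\dots,q\}$ according to whether their defect exceeds $\log^2n$. Lemmas 7 and 8 give, for large $n$,
$$
\sum_{\pi\text{ reduced}}D^{-\beta}Z(\pi)\le(2q)^{\mathcal O(\log^6n)}+q!\,2^{-a^2n\log^2n/50}\le2^n .
$$
By (2) and (4), $|\mathbb E\operatorname{Tr}F_q(\Gamma)|\le8^ny^{q/2}$. This also holds for $q=0$.

Let $U_q$ be the Chebyshev polynomials of the second kind, and put $\Gamma'=(\Gamma-(1+y)I)/(2\sqrt y)$. The recurrence (3) gives
$$
y^{q/2}U_q(\Gamma')=\sum_{j=0}^q(-y)^jF_{q-j}(\Gamma).
$$
Hence $|\mathbb E\operatorname{Tr}U_q(\Gamma')|\le(q+1)8^n$. Since $U_p^2=\sum_{j=0}^pU_{2j}$,
$$
\mathbb E\operatorname{Tr}U_p(\Gamma')^2\le(p+1)^28^n .
$$
An eigenvalue of $\Gamma$ outside the stated interval gives an eigenvalue $x$ of $\Gamma'$ with $|x|\ge1+\delta/2$. Then $U_p(x)^2\ge|x|^{2p}\ge32^n$. By Markov's inequality, this has probability at most $(p+1)^24^{-n}\le2^{-n}$. ∎

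## 4 Complete positivity below the threshold

We use the standard estimate, valid for $x=k/n\le3/4$,
$$
\frac{2^{n\mathsf h(x)}}{n+1}\le D_{n,k}\le2^{n\mathsf h(x)}. \tag{8}
$$

**Lemma 9 (Energy of the Hamming ball).** *If $0.15\le k/n\le0.375$ and $n$ is large, then $\mathcal E(\mathcal P_{n,\le k})\le2^{-n/10}D_{n,k}^3$.*

*Proof.* The ratio $\mathcal E/D_{n,k}^3$ is the probability that three independent uniform elements of the ball sum to an element of the ball. Let $x=k/n$. Let $\nu$ be the product measure that puts $X$, $Y$ and $Z$ on each site with probability $x/3$ each. Every string in the ball has $\nu$-mass at least $2^{-n\mathsf h(x)}$. By (8), the uniform measure on the ball is at most $(n+1)\nu$.

Put $z=1-4x/3\in[1/2,4/5]$. The sum of three independent samples from $\nu$ has independent sites, each different from $I$ with probability
$$
\tfrac34(1-z^3)=x+\tfrac34(z-z^3)\ge x+\tfrac15 .
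$$
Hoeffding's inequality bounds the ratio by $(n+1)^3e^{-2n/25}$, which is at most $2^{-n/10}$ for large $n$. ∎

*Proof of Theorem 1(a).* Assume $\varepsilon\le1/2$ and put $M=2mN$. Increasing $k$ enlarges the class of generators, so take $k$ maximal with $D_{n,k}\le(1-\varepsilon)M$.

Since $\mathsf h(0.15)<1$ and $\mathsf h(0.375)>3/2$, estimate (8) gives $0.15\le k/n\le0.375$ for large $n$. In this range
$$
D_{n,k+1}\le\Big(1+\frac{3(n-k)}{k+1}\Big)D_{n,k}\le18D_{n,k}.
$$
Hence $y=D_{n,k}/M$ lies in $[1/36,\,1-\varepsilon]$.

Let $\widetilde P$ consist of $m$ blocks $P$ and $m$ blocks $P^{\mathsf T}=\pm P$. View $g$ as a pair $(A,B)$ of $N\times m$ matrices. Apply Theorem 6 with $a=1/10$ and $\delta=\varepsilon^2/9$. Writing $K_c=\sum c_PP$, we obtain, with probability tending to one,
$$
\frac{\varepsilon^2}8\|c\|^2\le\|K_cA\|_2^2+\|K_c^{\mathsf T}B\|_2^2\le5\|c\|^2\quad\text{for all }c. \tag{9}
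$$

It remains to enforce the trace condition. Put $B'=B-\tau\overline A$ with $\tau=\operatorname{Tr}(B^{\mathsf T}A)/\|A\|_2^2$, so that $\operatorname{Tr}(B'^{\mathsf T}A)=0$. We have $\mathbb E|\operatorname{Tr}B^{\mathsf T}A|^2=1/(2M)$, and $\|A\|_2^2\to1/2$ in probability. Thus $\tau\to0$ in probability. By (9),
$$
\|K_c^{\mathsf T}(B'-B)\|_2=|\tau|\,\|K_{\bar c}A\|_2\le\sqrt5\,|\tau|\,\|c\| .
$$
For large $n$, the map $c\mapsto(K_cA,K_c^{\mathsf T}B')$ is therefore injective with positive probability. Proposition 4 completes the proof. ∎

*Remark.* The proof uses only that the rows and columns of $G$ are indexed by strings of weight at most $k$. Theorem 1(a) therefore also covers arbitrary Hamiltonians and collective jump operators that are sums of $k$-local terms.

## 5 Positive generators above the threshold

*Proof of Theorem 1(b).* The matrices of rank at most $m$ form an irreducible variety of dimension $m(2N-m)$, on which the trace does not vanish identically. So $\mathcal V_m$ lies in an algebraic set of dimension at most $m(2N-m)-1<D_{n,k}-1$. Choose a vector $w$ outside the closure $\overline{\mathcal V_m}$ with all coordinates nonzero.

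Join two nonidentity strings, $P\sim Q$, if $|\operatorname{supp}P\cup\operatorname{supp}Q|\le k$. For $k\ge2$ this graph is connected: each string is adjacent to a string of weight one, and those are mutually adjacent. For $k=1$ the hypothesis forces $n=1$, and the graph is again connected. Define a Hermitian matrix $G_0$ by
$$
v^\dagger G_0v=\sum_{P\sim Q}\Big|\frac{v_P}{w_P}-\frac{v_Q}{w_Q}\Big|^2 .
$$
It is $k$-local and positive semidefinite, with kernel $\mathbb Cw$. This line meets the closed cone $\overline{\mathcal V_m}$ only at zero. By compactness, there is $\lambda>0$ with $v^\dagger G_0v\ge\lambda\|v\|^2$ on $\mathcal V_m$.

By Lemma 3, the $k$-local generator with $H=0$ and $G=G_0-\lambda I$ is $m$-positive. It is not completely positive, since $w^\dagger Gw<0$. ∎

## 6 The diamond norm without ancillas

For $R\subseteq[n]$ with complement $\overline R$, the reduced map of [1] is
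$$
\mathcal K^{(R)}=\operatorname{Tr}_{\overline R}\,\mathcal K\Big(\bullet\otimes\frac{I_{\overline R}}{2^{|\overline R|}}\Big)=\sum_{P_{\overline R}=Q_{\overline R}}\chi_{P,Q}\,P_R\bullet Q_R . \tag{10}
$$
The first expression shows that $\|\mathcal K^{(R)}\|_\diamond\le\|\mathcal K\|_\diamond$.

**Lemma 10 (Giving up a few qubits).** *Let $\mathcal K$ be $k$-local and $1\le j\le n$. Some $R$ with $|\overline R|\ge j$ satisfies $\|\mathcal K^{(R)}\|_\diamond\ge(1-4k^2j/n)\|\mathcal K\|_\diamond$.*

*Proof.* Normalize $\|\mathcal K\|_\diamond=1$. Put each site in $\overline R$ independently with probability $x$, and set $\mathcal K_x=\mathbb E[\mathcal K^{(R)}\otimes\mathrm{id}_{\overline R}]$. Each term of (10) depends on at most $k$ of these choices. So $\mathcal K_x$ is a polynomial in $x$ of degree at most $k$, with $\mathcal K_0=\mathcal K$ and $\|\mathcal K_x\|_\diamond\le1$ on $[0,1]$.

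The Markov brothers' inequality states that $\sup|f'|\le2k^2\sup|f|$ on $[0,1]$ for real polynomials of degree at most $k$. Applying it after a norming functional gives $\|\mathcal K_x-\mathcal K\|_\diamond\le2k^2x$. By convexity, the nonnegative variable $1-\|\mathcal K^{(R)}\|_\diamond$ has mean at most $2k^2x$.

Take $x=j/n$. An integer mean of a binomial distribution is also a median [23], so $|\overline R|\ge j$ with probability at least $1/2$. Conditioning on this event proves the claim. ∎

*Proof of Theorem 2.* Put $q=\lceil k\log_2(3n+1)\rceil$, so that $D_{n,2k}\le(3n+1)^{2k}\le4^q$. We may assume $12k^2q<n$. Choose $R$ from Lemma 10 with $j=3q$. It suffices to prove $\|\mathcal K\|_{\rm st}\ge\|\mathcal K^{(R)}\|_\diamond$.

**A small ancilla suffices.** The diamond norm of a Hermiticity-preserving map is attained on a pure state $\psi$ of system and ancilla [22, Thm. 3.51]. For $\mathcal K^{(R)}$, the output trace norm depends only on the Gram matrix of the vectors $P_R\psi$. It is therefore determined by at most $4^q$ real linear functionals of the reduced state on $R$, including its trace.

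Take an extreme point of the set of states with the same values. Its rank is at most $2^q$. Otherwise some nonzero Hermitian perturbation on its support would preserve all the functionals. After purifying this state, we may assume that the ancilla has $q$ qubits.

**Encoding the ancilla.** Since $|\overline R|\ge3q$, Lemma 5 gives an isometry $W$ from the ancilla into $\overline R$. Introduce a register with an orthonormal basis labelled by the strings of weight at most $k$ on $\overline R$. The map $\xi\otimes|P_{\overline R}\rangle\mapsto P_{\overline R}W\xi$ is then an isometry. The output of $\mathcal K$ on the $n$-qubit state $(I\otimes W)\psi$ thus has the same trace norm as
$$
\sum_{P,Q}\chi_{P,Q}\,P_R|\psi\rangle\langle\psi|Q_R\otimes|P_{\overline R}\rangle\langle Q_{\overline R}| .
$$
By (10), tracing out the last register gives $(\mathcal K^{(R)}\otimes\mathrm{id})(|\psi\rangle\langle\psi|)$. A partial trace does not increase the trace norm, which proves the first assertion.

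**Optimality.** Let $\mathcal D$ be the completely depolarizing qubit channel and $\Pi_j=|0\rangle\langle0|_j$. Consider
$$
\mathcal K=\frac1{n-1}\sum_{j=2}^n(\mathcal D-\mathrm{id})_1\otimes(\Pi_j\bullet\Pi_j).
$$
Each summand is a two-qubit generator, and hence a difference of two-qubit Lindbladians. We have $\|\mathcal D-\mathrm{id}\|_\diamond=3/2$ and $\|\mathcal D-\mathrm{id}\|_{\rm st}=1$. It follows that $\|\mathcal K\|_\diamond=3/2$.

By convexity it suffices to consider pure inputs $\rho$. Put $\mu=\sum_{j\ge2}\operatorname{Tr}\rho(I-\Pi_j)$. The triangle inequality gives
$$
\|\mathcal K(\rho)\|_1\le\frac32\Big(1-\frac\mu{n-1}\Big),
$$
which suffices if $\mu\ge1/64$. Otherwise $\rho$ is within $2\sqrt\mu\le1/4$ in trace norm of a state with qubits $2,\dots,n$ in $|0\rangle$. Then $\|\mathcal K(\rho)\|_1\le1+\frac38\le\frac32\big(1-\frac1{64n}\big)$. ∎

## 7 Application: divisibility of local dynamics

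Let $t\mapsto\mathcal L_t$ be a continuous family of $k$-local generators, with propagators $\Phi_{t',t}$ for $t'\ge t$. The evolution is *P-divisible* if all propagators are positive, and *CP-divisible* if all are completely positive. These two notions of Markovianity differ in general [8].

**Corollary 11 (Divisibility).** *Suppose that $D_{n,2k}\le2^n$, or that $n\ge n_0(\varepsilon)$ and $D_{n,k}\le(1-\varepsilon)2^{n+1}$. Then the evolution is P-divisible if and only if it is CP-divisible.*

*Proof.* Assume P-divisibility. For orthogonal $\phi,\psi$, the function $\langle\phi|\Phi_{t',t}(|\psi\rangle\langle\psi|)|\phi\rangle$ is nonnegative and vanishes at $t'=t$. Differentiating gives (1) for $\mathcal L_t$. By Section 2 or Theorem 1(a), every $\mathcal L_t$ is completely positive. Each propagator is then a limit of products of completely positive maps. The converse is immediate. ∎

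For fixed $k$ and large $n$, positivity of a $k$-local semigroup is thus decided by the smallest eigenvalue of a matrix of order $\mathcal O_k(n^k)$. In particular, the global constraint $G\succeq0$ used in [1] excludes no $k$-local generator whose semigroup maps states to states.
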